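# The Exact Minimax Error of Robust Low-Rank Matrix Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** For regression on matrix predictors with a low-rank coefficient and heavy-tailed errors, the minimax error is known only up to constant factors. We determine it exactly for Gaussian predictors. Let $k$ be the number of free parameters, let $n/k\to\delta>1$, and let $\varphi(\rho)$ be the mutual information between a variable $S\sim N(0,\rho)$ and its sum with one regression error. Outside a countable set of $\delta$, the minimax squared error converges to the minimizer of $\delta\varphi(\rho)-\frac12\log\rho$. No moment, symmetry or log-concavity condition is placed on the errors, and the rank, shape and singular values of the coefficient are unrestricted. One estimator attains the limit without knowing the error distribution or the rank. For Cauchy, Student and other self-decomposable errors, the limit is attained in polynomial time on bounded parameter sets. With outliers it can jump as $\delta$ varies. The main tool is a transfer principle from Gaussian denoising to robust regression that holds for arbitrary parameter sets.

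## 1 Introduction

Images and multichannel brain recordings enter regression problems as matrices, and their coefficients are commonly modelled as having low rank (Zhou and Li, 2014). The responses often contain outliers, and the sample size is often a small multiple of the number of free parameters. In that regime a convergence rate says little, because the error is a constant and the rate does not identify it.

Optimal rates under light-tailed errors were established by Candès and Plan (2011) and Rohde and Tsybakov (2011). Elsener and van de Geer (2018), Fan, Wang and Zhu (2021) and Li and Neykov (2026) treat heavy tails. Huang, Yu, Fan and Zhang (2022), whose paper is our starting point, combine a rank constraint with a general loss and use the curvature of the low-rank manifold to bound the error at the minimax rate. These results leave open how accurate the best robust estimator is. They also leave open what is lost to the curvature of the model, to weak singular values, and to ignorance of the error distribution.

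Exact answers exist in neighbouring problems. For an unstructured coefficient vector, El Karoui et al. (2013) and Donoho and Montanari (2016) computed the error of convex M-estimators, and Bean et al. (2013) optimized the loss for log-concave errors. Barbier et al. (2019) found the Bayes error for general noise and priors with independent coordinates. For an unstructured vector, our formula is the flat-prior limit of theirs. Xu et al. (2025) found the Bayes error for rotationally invariant matrix priors when $n$ is proportional to the number of entries. A minimax theorem must handle all priors at once, and an ambient dimension as large as order $n^2$.

This paper makes three contributions. First, we find the exact minimax error under essentially arbitrary errors (Theorems 1 and 3). It is the same as for an unconstrained linear model with as many parameters and a known error distribution, so none of the three difficulties above costs anything to first order. Second, the upper bound holds for every parameter set whose Gaussian denoising risk is controlled. It applies even where the error has a discontinuous phase transition. Third, we give a polynomial-time estimator that is optimal for the standard heavy-tailed families (Theorem 2). As an application, we solve Huber's gross-error minimax problem in this regime among all estimators.

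## 2 Methodology

We observe
$$y_i=\langle X_i,C\rangle+\langle z_i,\gamma\rangle+\epsilon_i=\langle a_i,\theta\rangle+\epsilon_i,\qquad i=1,\dots,n,$$
where $\theta=(C,\gamma)\in\mathbb R^{m\times q}\times\mathbb R^p$ and $a_i=(X_i,z_i)$. Take $m\ge q>r\ge1$, write $|\cdot|$ for the Euclidean norm, and set
$$\Theta_r=\{(C,\gamma):\operatorname{rank}C\le r\},\qquad k=r(m+q-r)+p.$$
Throughout, $Z$ is a standard normal variable and $W$ a standard normal vector, independent of everything else. Estimators may be randomized.

Let $J(\rho)$ be the Fisher information for location of $\epsilon+\sqrt\rho Z$. We use the representation
$$J(\rho)=\sup_\psi\frac{\{E\psi'(\epsilon+\sqrt\rho Z)\}^2}{E\psi^2(\epsilon+\sqrt\rho Z)}\tag{1}$$
over compactly supported $C^1$ functions (Huber, 1981, Section 4.4). The function $J$ is continuous and nonincreasing. The product $\rho J(\rho)$ is the Fisher information of $Z+\epsilon/\sqrt\rho$, so it lies in $(0,1]$ and tends to $1$ as $\rho\to\infty$.

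**Assumption 1.** The $a_i$ are i.i.d. $N(0,I)$ and independent of the errors.

**Assumption 2.** $k\to\infty$ and $n/k\to\delta\in(1,\infty)$. Otherwise $m,q,r,p$ vary arbitrarily.

**Assumption 3.** The errors are i.i.d. from a fixed law $F$ with $\int_0^1J(\rho)\,d\rho<\infty$.

Assumption 3 holds whenever $F$ has finite Fisher information, and it requires no moments. Define
$$\varphi(\rho)=\frac12\int_0^\rho J(v)\,dv,\qquad \Psi_\delta(\rho)=\delta\varphi(\rho)-\frac12\log\rho .\tag{2}$$
Appendix A.3 shows that $\varphi(\rho)=I(S;S+\epsilon)$ for $S\sim N(0,\rho)$.

The function $\Psi_\delta$ tends to $+\infty$ at $0$ and at $\infty$. Let $\rho_-$ and $\rho_+$ be its smallest and largest global minimizers. Since $\varphi$ is strictly increasing, $\delta<\delta'$ implies $\rho_+(\delta')\le\rho_-(\delta)$. Hence $\rho_-=\rho_+$ outside a countable set of $\delta$. Every minimizer solves
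$$\delta\rho J(\rho)=1.\tag{3}$$
We denote the largest solution of (3) by $\rho_{\rm alg}$.

## 3 Parameter Estimation Algorithms

Our estimators are built from a denoiser and a validation rule.

**Definition 1.** A set $\Theta$ has *denoising dimension at most $k$* if for every $s>0$ there is a measurable map $D_s$ with
$$\sup_{\theta\in\Theta}E\,|D_s(\theta+W/\sqrt s)-\theta|^2\le k/s .$$

For $\Theta_r$ we use a singular value shrinker. Fix $\lambda\in(0,1/2]$ and put $\kappa=1-\lambda$ and $\tau=\kappa^{-3}$. On the domain $\Omega=\{v\in\mathbb R^q: v_i>|v_j|\text{ for }i\le r<j\}$ define the convex function
$$G(v)=\frac12\sum_{i\le r}v_i^2-\tau\sum_{i\le r<j}\log(v_i^2-v_j^2).$$
Given a singular value decomposition $Y=U\operatorname{diag}(\sigma)V^T$, solve
$$\min_{v\in\Omega,\ d\in\mathbb R^q}\ \kappa G(v)+\frac\lambda2|d|^2\quad\text{subject to}\quad\sum_{l\le L}(\kappa v_l+\lambda d_l-\sigma_l)\ge0,\quad L=1,\dots,q.\tag{4}$$
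Set $D(Y)=U\operatorname{diag}(d)V^T$, let $D$ act as the identity on the vector part, and put $D_s(\cdot)=D(\sqrt s\,\cdot)/\sqrt s$.

**Lemma 1.** The maps $D_s$ are $\lambda^{-1}$-Lipschitz, and their risk on $\Theta_r$ is at most $\{(1+4\lambda)k+O(\lambda^{-1/2}k^{3/4})\}/s$, with an absolute implied constant. In particular, $\Theta_r$ has denoising dimension at most $(1+o(1))k$.

For bounded rank and fixed aspect ratio, the corresponding asymptotic loss was obtained by Gavish and Donoho (2017); see also Donoho and Gavish (2014). We prove the lemma because we need the Lipschitz bound and uniformity in $(m,q,r)$.

To *validate* a list of candidates on $n'$ fresh observations, compute the residuals $e_1,\dots,e_{n'}$ of each candidate. Select the candidate that maximizes $\sum_{i\le n'/2}\exp\{-(e_{2i}-e_{2i-1})^2\}$. This rule does not involve $F$.

**Lemma 2.** For $\rho,\eta>0$ there is $c=c(F,\rho,\eta)>0$ with the following property. If a list of at most $e^{cn'}$ candidates contains one with squared error at most $\rho$, then the selected candidate has squared error at most $\rho+\eta$ with probability at least $1-e^{-cn'}$.

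The following algorithm is a version of generalized approximate message passing (Rangan, 2011) with a matrix denoiser, in the spirit of Donoho, Johnstone and Montanari (2013) and Romanov and Gavish (2018). A finite search replaces the Onsager correction.

> **Algorithm 1: Robust low-rank matrix regression**
>
> **Input:** The first $n_1$ observations, with design matrix $A$ and response vector $y$; an integer $T$; functions $\psi_j$ and levels $s_j$ for $j<T$; a finite grid $\mathcal G\subset\mathbb R$.
>
> **1.** Set $\theta_0=0$. Draw independent standard normal vectors $Z_j$ and $W_j$, of the dimensions of $y$ and $\theta$.
>
> **2.** For $j=0,\dots,T-1$, branch over all $(b_0,\dots,b_j)\in\mathcal G^{j+1}$ and carry out steps 3 and 4.
>
> **3.** Let $\Pi_j$ project onto the orthogonal complement of $u_0,\dots,u_{j-1}$. Applying $\psi_j$ entrywise, put
> $$w_j=\psi_j\Big(y-\Pi_jA\theta_j+\sqrt{n_1}\sum_{i<j}b_iu_i+b_jZ_j\Big).$$
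> Choose a unit vector $u_j\perp u_0,\dots,u_{j-1}$ with $w_j\in\operatorname{span}(u_0,\dots,u_j)$.
>
> **4.** Put $c_j=(1/s_j-|w_j|^2/n_1^2)_+^{1/2}$ and $\theta_{j+1}=D_{s_j}(\theta_j+A^Tw_j/n_1+c_jW_j)$.
>
> **Output:** The value of $\theta_T$ selected by validation on held-out observations.

The number of branches does not depend on the dimensions. Each step needs two multiplications by $A$ or $A^T$, one singular value decomposition, and a solution of the convex program (4) to inverse-polynomial accuracy.

## 4 Asymptotic Theory

Assumptions 1–3 are in force throughout. Proofs are in the Appendix.

### 4.1 Error of the optimal estimator

**Theorem 1 (Upper bound).** There is an estimator $\hat\theta$, depending on neither $F$ nor $r$, such that for every $\eta>0$,
$$\sup_{\theta\in\Theta_r}P_\theta\big(|\hat\theta-\theta|^2>\rho_++\eta\big)\to0 .$$
More generally, let $\Theta$ be any sequence of subsets of Euclidean spaces with denoising dimension at most $k$, where $n/k\to\delta$. The same conclusion holds over $\Theta$ for an estimator that depends on $\Theta$ but not on $F$.

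### 4.2 Convergence of the algorithm

**Theorem 2 (Polynomial time).** There is a polynomial-time estimator, depending on neither $F$ nor $r$, such that for all $R,\eta>0$,
$$\sup_{\theta\in\Theta_r,\ |\theta|\le R}P_\theta\big(|\hat\theta-\theta|^2>\rho_{\rm alg}+\eta\big)\to0 .$$

The estimator is Algorithm 1 with its inputs chosen by validation. If $\rho J(\rho)$ is nondecreasing, then $\Psi_\delta$ is convex in $\log\rho$ and $\rho_{\rm alg}=\rho_+$.

### 4.3 Minimax lower bound

**Theorem 3 (Lower bound).** For every $\eta>0$ there is $R<\infty$ such that, even when $F$ and $r$ are known,
$$\liminf_{n\to\infty}\ \inf_{\hat\theta}\ \sup_{\theta\in\Theta_r,\ |\theta|\le R}P_\theta\big(|\hat\theta-\theta|^2>\rho_--\eta\big)\ge1-\eta .$$

### 4.4 Discussion of the theorems

**The minimax error.** When $\Psi_\delta$ has a unique minimizer, Theorems 1 and 3 show that it is the limiting minimax squared error, in probability. For $N(0,\sigma^2)$ errors it equals $\sigma^2/(\delta-1)$. If $F$ has finite Fisher information $I(F)$, then (3) gives $\delta\rho_\pm\to1/I(F)$ as $\delta\to\infty$. Theorem 1 is therefore a high-dimensional counterpart of the adaptive estimation of Stone (1975) and Bickel (1982).

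**Comparison with existing works.** Huang et al. (2022) assume a Hessian that is positive definite on the ambient space, which forces $n\ge mq+p$. Their sample size condition also involves the smallest nonzero singular value of $C$. We need only $n\ge(1+\eta)k$. For a rank-two $64\times64$ coefficient with $p=5$ we have $k=257$, so their simulated sample sizes correspond to $\delta$ between about $1.2$ and $3.9$.

**The design.** Their theory allows general predictors, whereas ours requires Gaussian ones. Known row and column covariances of $X_i$ can be absorbed into $C$ without changing its rank. The theorems then apply to the prediction error.

### 4.5 Sketch of the proof of Theorem 1

A crude pilot estimate reduces the problem to a ball of radius $R$. On that ball we may smooth the responses and reduce them modulo a large number $L$, which removes the tails. By the minimax theorem it then suffices to bound the Bayes error of every prior.

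Fix $R$, $T$ and a smooth positive density $f$ on $\mathbb R/L\mathbb Z$. Let $f_\rho$ be its convolution with $N(0,\rho)$, and let $J_f(\rho)$ be the Fisher information of $f_\rho$. With $\mathsf h$ denoting entropy, de Bruijn's identity gives
$$\varphi_f(\rho):=\mathsf h(f_\rho)-\mathsf h(f)=\frac12\int_0^\rho J_f(v)\,dv .$$
This function is smooth, nondecreasing and concave.

Draw $\theta$ from a prior on a ball of radius $R$, in any dimension. In the experiment indexed by $(t,x)$ we observe:

- a Poisson$(kt)$ number of pairs $(a_i,\ \langle a_i,\theta\rangle+\tilde\epsilon_i\bmod L)$, where $\tilde\epsilon_i\sim f$;
- the side observation $kx\,\theta+B_{kx}$, where $B$ is an independent Brownian motion.

Let $\iota$ be the logarithm of the posterior-to-prior density ratio at the true $\theta$. Let $\bar\theta$ and $\Sigma$ be the posterior mean and covariance. Put
$$\mathcal I(t,x)=E\iota/k,\qquad M(t,x)=E|\theta-\bar\theta|^2 .$$
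By Guo, Shamai and Verdú (2005), $\partial_x\mathcal I=M/2$, and $M$ is nonincreasing in $x$. Hence
$$\Lambda(\rho):=\sup_{x\ge0}\{\mathcal I(0,x)-x\rho/2\}=\frac12\int_0^\infty\{M(0,x)-\rho\}_+\,dx.\tag{5}$$
Call the prior *$\beta$-regular* if $E|\iota-E\iota|\le\beta k$ for all $t\le T$ and $x\le3+TJ_f(0)$.

In the next three statements, "large $k$" is uniform in the prior and the ambient dimension.

**Lemma 3 (Splitting).** For every $\beta>0$ there is $K$ such that, for large $k$, the following holds. For any prior, the ball can be partitioned into at most $K$ classes so that the classes whose conditional priors are not $\beta$-regular have total mass at most $\beta$.

**Lemma 4 (Concentration of the error).** For all $R$, $X>1$ and $\eta>0$ there is $\beta>0$ such that, for large $k$, the following holds. Replace the regression pairs by arbitrary data, with $\theta$ and the data jointly independent of $B$. If $E|\iota-E\iota|\le\beta k$ for all $x\le X$, then
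$$\int_0^{X-1}E\Big\{\big||\theta-\bar\theta|^2-M\big|+\|\Sigma\|_F\Big\}\,dx\le\eta .$$

**Proposition 1.** For every $\eta>0$ there is $\beta>0$ such that, for large $k$, every $\beta$-regular prior satisfies
$$\Big|\mathcal I(t,x)-\min_{0\le\rho\le R^2}\{\Lambda(\rho)+x\rho/2+t\varphi_f(\rho)\}\Big|\le\eta,\qquad t\le T,\ x\le1 .$$

The proof of Proposition 1 uses the adaptive interpolation of Barbier and Macris (2019), in the Hamilton–Jacobi form of Mourrat (2021). Lemma 3 is what allows it to be applied to a prior with no structure.

If the prior is supported on a set of denoising dimension at most $k$, then $M(0,x)\le1/x$. The set $\{x:M(0,x)>v\}$ thus has length at most $1/v$, and (5) gives
$$\Lambda(\rho')-\Lambda(\rho)\le\tfrac12\log(\rho/\rho'),\qquad0<\rho'<\rho.\tag{6}$$
A flat prior in $k$ dimensions gives equality. Consequently no prior pushes the minimizer in Proposition 1 further to the right than the flat prior does, and this leads to (2).

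## 5 Applications

### 5.1 Heavy-tailed errors

A law is *self-decomposable* if, for every $c\in(0,1)$, $\epsilon$ is distributed as $c\epsilon$ plus an independent variable. Stable, Student, Laplace and logistic laws have this property (Sato, 1999, Section 15). For such a law and $\rho<\rho'$, the variable $Z+\epsilon/\sqrt\rho$ is distributed as $Z+\epsilon/\sqrt{\rho'}$ plus independent noise. Thus $\rho J(\rho)$ is nondecreasing, and the polynomial-time estimator attains $\rho_+$. This covers the Cauchy errors in the simulations of Huang et al. (2022).

### 5.2 Gross errors

Let $\mathcal F_\alpha$ consist of the laws $(1-\alpha)N(0,1)+\alpha H$ that satisfy Assumption 3. Huber's problem is to minimize the largest limiting error over this class.

**Corollary 1.** The smallest achievable worst-case limiting error over $\mathcal F_\alpha$ lies between $\sup_{\mathcal F_\alpha}\rho_-$ and $\sup_{\mathcal F_\alpha}\rho_+$, which agree outside a countable set of $\delta$. It is finite if and only if $\delta(1-\alpha)>1$.

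*Proof.* The first statement follows from Theorems 1 and 3 and the monotonicity in $\delta$ noted in Section 2.

For $\rho>1$ we have $\varphi(\rho)-\varphi(1)=I(S;S+\epsilon+Z)$ with $S\sim N(0,\rho-1)$. Revealing whether $\epsilon$ is an outlier adds at most $\log 2$ to this information. Therefore
$$\varphi(\rho)-\varphi(1)\ge\frac{1-\alpha}2\log\frac{1+\rho}2-\log2 .$$
If $\delta(1-\alpha)>1$, this bounds $\rho_+$ uniformly in $H$.

If $\delta(1-\alpha)\le1$, take $H=N(0,\mu^2)$. Convexity of Fisher information gives $\rho J(\rho)\le(1-\alpha)\rho/(1+\rho)+\alpha\rho/\mu^2$. Every solution of (3) therefore diverges as $\mu\to\infty$. ∎

For comparison, Donoho and Montanari (2015) showed for unstructured coefficients that the optimally tuned Huber estimator has infinite worst-case variance when $\delta I_\alpha\le1$. Here $I_\alpha<1-\alpha$ is Huber's least Fisher information. At $\alpha=0.1$ that threshold is $\delta\approx1.49$, while the optimal threshold is $\delta\approx1.11$.

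### 5.3 A discontinuous transition

Let $\epsilon=Z'+\mu V$, with $Z'$ standard normal and $V$ an independent Bernoulli$(\alpha)$ variable. Then
$$\varphi(\rho)=\tfrac12\log(1+\rho)+I(V;\epsilon+\sqrt\rho Z)-I(V;\epsilon).$$
The last difference is bounded by $\log 2$ in absolute value and vanishes locally uniformly as $\mu\to\infty$. Hence $\rho_\pm\to1/(\delta-1)$, the value without outliers.

Let $j_\alpha<1$ be the Fisher information of $Z+V$. At $\rho=\mu^2$ we have $\rho J(\rho)\le j_\alpha$, whereas $\rho J(\rho)\to\rho/(1+\rho)$ for fixed $\rho$. So $\rho J(\rho)$ is not monotone when $\mu$ is large. If the minimizer were unique for every $\delta$, it would move continuously and monotonically through $(0,\infty)$, and (3) would force monotonicity. The minimax error therefore jumps at some $\delta$.

Moreover, $\rho_{\rm alg}>\mu^2$ when $1<\delta<1/j_\alpha$. In this range Theorem 1 improves on the guarantee for message passing by an unbounded factor.

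## 6 Summary

With Gaussian predictors, the minimax error of low-rank matrix regression depends on the dimensions only through $n/k$, and on the errors only through the scalar function $\varphi$. It can be attained without knowing the errors or the rank.

The estimator of Theorem 1 is nonconstructive and uses an exponential search. We have shown polynomial-time optimality only for bounded coefficients and when $\rho_{\rm alg}=\rho_+$. We do not prove that the remaining gap is a computational barrier.

## A Appendix

In the proofs, $C$ denotes a constant that may change from line to line.

### A.1 Proof of Lemma 1

By scaling take $s=1$. The vector part contributes risk $p$, so take $p=0$. Indices $i$ and $j$ always satisfy $i\le r<j$. Write
$$g_{ij}=v_i^2-v_j^2,\qquad F_i=\sum_j\frac1{g_{ij}},\qquad F_j=\sum_i\frac1{g_{ij}},\qquad S=\sum_{i,j}\frac{v_i^2+v_j^2}{g_{ij}^2},$$
and let $\mathcal C=\{x:x_1\ge\dots\ge x_q\ge0\}$.

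*Optimality conditions.* The function $G$ has positive definite Hessian, is coercive, and blows up at $\partial\Omega$. So (4) has a unique solution. With $\sigma'=\kappa v+\lambda d$, the Karush–Kuhn–Tucker conditions read
$$d=\nabla G(v)\in\mathcal C,\qquad\langle\sigma'-\sigma,x\rangle\ge0\ \text{ for }x\in\mathcal C,\qquad\langle\sigma'-\sigma,d\rangle=0.\tag{7}$$
In particular, constraint $L$ is tight whenever $d_L>d_{L+1}$, where $d_{q+1}=0$. Explicitly, $d_i=v_i(1-2\tau F_i)$ and $d_j=2\tau v_jF_j$. Within each of the two index groups, symmetry and strict convexity of $G$ show that $v_l-v_{l'}$ has the same sign as $d_l-d_{l'}$. Hence $v\in\mathcal C$.

*Lipschitz bound.* The function $\mathcal P(X)=\sup_{v'\in\mathcal C\cap\Omega}\{\langle\sigma(X),v'\rangle-G(v')\}$ is convex in the matrix $X$. With $x=\sigma(X)$, von Neumann's trace inequality and (7) give
$$\langle Y,X\rangle-\tfrac\lambda2|X|^2-\kappa\mathcal P(X)\le\lambda\langle d,x\rangle-\tfrac\lambda2|x|^2+\kappa G(v)\le\tfrac\lambda2|d|^2+\kappa G(v),$$
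with equality at $X=D(Y)$. The left side is $\lambda$-strongly concave in $X$, so its maximizer $D(Y)$ is $\lambda^{-1}$-Lipschitz in $Y$.

*Divergence.* Let $e_l$ be the coordinate vectors. Let $\mathcal R$ list the vectors $e_l\pm e_{l'}$ for $l<l'$, together with $m-q$ copies of each $e_l$. Differentiating the singular value decomposition (Candès, Sing-Long and Trzasko, 2013) gives, almost everywhere,
$$\operatorname{div}D=\operatorname{tr}\frac{\partial d}{\partial\sigma}+\sum_{\alpha\in\mathcal R}\frac{\langle\alpha,d\rangle}{\langle\alpha,\sigma\rangle}.\tag{8}$$

*The sum in (8).* Fix $d$. With the last sum below restricted to $\langle\alpha,d\rangle>0$, put
$$Q(x)=|d|^2-2\langle x,d\rangle+\max_{|I|=r}\sum_{l\in I}x_l^2+2\sum_\alpha\frac{\langle\alpha,d\rangle}{\langle\alpha,x\rangle}.$$
This function is convex on the set where its denominators are positive. It is invariant under the signed permutations that fix $d$.

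By (7), $\sigma'$ majorizes $\sigma$ on each block of equal positive entries of $d$, and weakly majorizes it on the zero block. So $\sigma$ is a convex combination of images of $\sigma'$ under those signed permutations (Marshall, Olkin and Arnold, 2011). Using $\sigma'-d=\kappa(v-d)$ and $d\in\mathcal C$, we obtain
$$Q(\sigma)\le Q(\sigma')\le\kappa^2\Big\{|v-d|^2-\sum_jv_j^2+2\tau\sum_{\alpha\in\mathcal R}\frac{\langle\alpha,\nabla G(v)\rangle}{\langle\alpha,v\rangle}\Big\}.\tag{9}$$
Quotients of the form $0/0$ are defined by continuity. They are nonnegative because $G$ is convex.

We evaluate the braces at generic $v$. Let $\ell=\nabla\sum\log g_{ij}$, so that $\ell_i=2v_iF_i$ and $\ell_j=-2v_jF_j$. The vectors $\alpha=e_i\pm e_j$ contribute $\ell$ to $\sum_\alpha\alpha/\langle\alpha,v\rangle$. Call the rest of that sum $H$. Since $\langle v,\ell\rangle=2r(q-r)$ and $\sum_iv_iH_i=r(r-1)+r(m-q)$, expanding shows that the braces equal
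$$2\tau(k-r)-\tau^2\big(|\ell|^2+2\langle\ell,H\rangle\big).$$
In $\langle\ell,H\rangle$ the terms from the $e_l$ cancel, because $\sum_iF_i=\sum_jF_j$. A pair $l<l'$ in the same group contributes $2(v_l\ell_l-v_{l'}\ell_{l'})/(v_l^2-v_{l'}^2)$. Summing,
$$\langle\ell,H\rangle=-4\sum_j\sum_{i<i'}\frac{v_j^2}{g_{ij}g_{i'j}}-4\sum_i\sum_{j<j'}\frac{v_i^2}{g_{ij}g_{ij'}} .$$
Twice this cancels the cross terms of $|\ell|^2$ and leaves $4S$. As $\kappa^2\tau=1/\kappa$,
$$Q(\sigma)\le\{2(k-r)-4\tau S\}/\kappa.\tag{10}$$

*The trace in (8).* For two inputs, (7) gives $\langle\sigma-\tilde\sigma,d-\tilde d\rangle\ge\langle\sigma'-\tilde\sigma',d-\tilde d\rangle$. Let $N=\nabla^2G(v)$ and $K=\partial d/\partial\sigma$. Passing to the limit gives $\langle x,Kx\rangle\ge\langle Kx,(\lambda I+\kappa N^{-1})Kx\rangle$. By Cauchy–Schwarz, $\langle x,Kx\rangle\le\langle x,(\lambda I+\kappa N^{-1})^{-1}x\rangle$. Thus $K_{ll}\le\min(1/\lambda,N_{ll}/\kappa)$.

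Now $\sum_iN_{ii}=r+2\tau S$ and $N_{jj}\le2\tau(F_j+2v_j^2F_j^2)$. The latter gives $K_{jj}\le CF_j(1+v_j/\sqrt\lambda)$. Since $d_i\ge0$, we have $\sum_jF_j=\sum_iF_i\le r/2$.

Also $\kappa v_{r+1}\le\sigma_{r+1}$. This is trivial if $d_{r+1}=0$. Otherwise let $L$ be the last index with $d_L=d_{r+1}$. Constraint $L$ is tight, so $\sigma'_{r+1}=\sigma'_L\le\sigma_L\le\sigma_{r+1}$.

Adding these bounds to (10), the terms in $S$ cancel:
$$|Y-D(Y)|^2+2\operatorname{div}D\le\sum_j\sigma_j^2+2k/\kappa+Cr(1+\sigma_{r+1}/\sqrt\lambda).\tag{11}$$

*Risk.* Rotate so that the last $q-r$ columns of the signal vanish. Projecting $Y$ onto the span of its first $r$ columns gives a rank-$r$ matrix. The remainder is, up to rotation, an $(m-r)\times(q-r)$ standard Gaussian matrix. Hence $E\sum_j\sigma_j^2\le mq-k$ and $E\sigma_{r+1}\le2\sqrt m$.

By Stein's formula, the risk is the expectation of the left side of (11) minus $mq$. It is therefore at most $(2/\kappa-1)k+Cr\sqrt{m/\lambda}$. Finally, $2/\kappa-1\le1+4\lambda$ and $r\sqrt m\le k^{3/4}$. ∎

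### A.2 Proof of Lemma 2, and adaptation

For a candidate with squared error $\rho$, each term of the validation sum has mean $E\{|\hat F(\omega)|^2e^{-\rho\omega^2}\}$. Here $\hat F$ is the characteristic function of $F$ and $\omega\sim N(0,2)$. This mean is strictly decreasing in $\rho$. Hoeffding's inequality and a union bound prove the lemma. ∎

The procedures in A.5 and A.6 are specified by $r$ and finitely many parameters from countable sets. We let them use only the first $n-\lceil n/\log n\rceil$ observations. Enumerate the parameter choices, run the first $\lfloor\log n\rfloor$ of them with every $r<q$, and validate the outputs on the remaining observations. For Theorem 2, abort any run that takes more than $n$ steps over all its branches. An aborted or undefined run returns $0$.

By Lemma 2, it suffices to prove the following for each $F$, $\delta$, $\eta$ (and $R$ in Theorem 2). Some fixed parameter choice has squared error within $O(\eta)$ of the claimed bound, with limiting failure probability $O(\eta)$ uniformly in $\theta$.

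### A.3 Reduction modulo $L$

For an integer $L$, let $f^{L}$ be the density of $\epsilon+Z/L\bmod L$. It is smooth and positive. Data processing gives $J_{f^L}\le J$, and (1) gives $\liminf_LJ_{f^L}(\rho)\ge J(\rho)$. By dominated convergence,
$$\varphi_{f^L}\to\varphi\quad\text{uniformly on bounded sets.}\tag{12}$$

Let $S\sim N(0,\rho)$, $Y=S+\epsilon$ and $\tilde Y=Y+Z/L\bmod L$. Then $I(S;\tilde Y)=\varphi_{f^L}(\rho)$. Represented in $[-L/2,L/2)$, $\tilde Y$ converges to $Y$ in probability. Lower semicontinuity of mutual information and data processing give $I(S;Y)=\varphi(\rho)$. Hence
$$I(S;Y\mid\tilde Y)=\varphi(\rho)-\varphi_{f^L}(\rho)\to0.\tag{13}$$

### A.4 Proofs of Lemmas 3 and 4 and Proposition 1

For a prior $\pi$ we have
$$\iota=-\log\int\prod_i\frac{f(\tilde\epsilon_i-\langle a_i,\theta'-\theta\rangle)}{f(\tilde\epsilon_i)}\ \exp\Big\{\langle B_{kx},\theta'-\theta\rangle-\frac{kx}2|\theta'-\theta|^2\Big\}\,\pi(d\theta').\tag{14}$$
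With $s=kx$, Itô's formula gives the pointwise identity of Venkat and Weissman (2012),
$$d\iota=\tfrac12|\theta-\bar\theta|^2\,ds+\langle\theta-\bar\theta,dB_s\rangle.\tag{15}$$
The posterior mean is a martingale in $s$ with diffusion matrix $\Sigma$, so $\partial_xM=-kE\|\Sigma\|_F^2$. These two facts hold whatever the other data are.

**Proof of Lemma 3.** Fix $\theta$. Adding one pair changes (14) by at most $\log(\max f/\min f)$, and (14) is $2R$-Lipschitz in $B_{kx}$. The Poisson and Gaussian Poincaré inequalities give
$$\operatorname{Var}(\iota\mid\theta)\le Ck\tag{16}$$
on the relevant rectangle of $(t,x)$.

By the same bound on one pair and by (15), the functions $g_\theta(t,x)=E(\iota\mid\theta)/k$ are uniformly Lipschitz. They vanish at the origin. So they lie in a compact set of continuous functions that depends only on $f,R,T$. Partition that set into $K$ pieces of diameter at most $\beta/4$, and classify $\theta$ by the piece containing $g_\theta$.

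For a class $c$, the conditional prior has $\iota_c=\iota-\log\{P(c\mid\text{data})/\pi(c)\}$. Given $\theta\in c$, the logarithm has nonnegative mean and is at most $\log\{1/\pi(c)\}$. Its mean absolute value is therefore at most $2\log\{1/\pi(c)\}$. If $\pi(c)\ge\beta/K$, then under the conditional prior
$$E|\iota_c-E\iota_c|\le2\{\beta k/4+C\sqrt k+2\log(K/\beta)\}\le\beta k$$
for large $k$. The other classes have total mass at most $\beta$. ∎

**Proof of Lemma 4.** Since $\int_0^\infty E\|\Sigma\|_F^2\,dx\le R^2/k$, the covariance term is negligible.

For $h\in(0,1)$ let $A_x=2\{\iota(x+h)-\iota(x)\}/(kh)$. By hypothesis $E|A_x-EA_x|\le4\beta/h$. For $x\le v\le x+h$ we have $E|\bar\theta_v-\bar\theta_x|^2\le M(x)-M(x+h)$. So (15) gives
$$E\big|A_x-|\theta-\bar\theta_x|^2\big|\le4R(kh)^{-1/2}+4R\{M(x)-M(x+h)\}^{1/2}.$$
Moreover $\int_0^\infty\{M(x)-M(x+h)\}\,dx\le R^2h$. The integral in the lemma is thus at most $C\{\beta/h+\sqrt h+(kh)^{-1/2}\}$. Choose $h$, then $\beta$, then $k$. ∎

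**Proof of Proposition 1.** Write $\langle\cdot\rangle_*$ for posterior averages. The derivative $\partial_t\mathcal I$ is the information in one additional pair, namely $E\,\mathsf h(p_a)-\mathsf h(f)$, where $p_a(y)=\langle f(y-a^T\theta')\rangle_*$.

Let $\Delta_1,\Delta_2$ be independent posterior draws minus $\bar\theta$. For real $\omega$,
$$\begin{aligned}E_a\big|\langle e^{\mathrm i\omega a^T\Delta_1}\rangle_*-e^{-\omega^2M/2}\big|^2&=\langle e^{-\omega^2|\Delta_1-\Delta_2|^2/2}\rangle_*-2e^{-\omega^2M/2}\langle e^{-\omega^2|\Delta_1|^2/2}\rangle_*+e^{-\omega^2M}\\&\le\omega^2\big\{2\langle\,||\Delta_1|^2-M|\,\rangle_*+\|\Sigma\|_F\big\},\end{aligned}$$
because $\langle(\Delta_1^T\Delta_2)^2\rangle_*=\|\Sigma\|_F^2$. By Parseval's identity, $E_a\|p_a-f_M(\cdot-a^T\bar\theta)\|_2^2$ is at most $\|f'\|_2^2$ times the last braces. Entropy is Lipschitz in $L^2$ on densities with values in $[\min f,\max f]$. So Lemma 4 shows that
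$$\mathcal E=\int_0^T\!\!\int_0^{2+TJ_f(0)}|\partial_t\mathcal I-\varphi_f(M)|\,dx\,dt$$
is arbitrarily small when $\beta$ is small and $k$ is large.

We integrate $\mathcal I$ along paths $v\mapsto(v,x_v)$, $0\le v\le t$, that end at $x_t=x$. Let $\mathrm{err}$ denote the integral of $\partial_t\mathcal I-\varphi_f(M)$ along the path.

*Upper bound.* Given $\rho$, take $x_v=x+(t-v)J_f(\rho)$. By concavity, $\varphi_f(M)-MJ_f(\rho)/2$ is largest at $M=\rho$. Therefore
$$\mathcal I(t,x)-\mathrm{err}\le\mathcal I(0,x_0)+t\{\varphi_f(\rho)-\rho J_f(\rho)/2\}\le\Lambda(\rho)+x\rho/2+t\varphi_f(\rho).$$

*Lower bound.* Solve $\dot x_v=-J_f(M(v,x_v))$ backwards from $x_t=x$. The right side is Lipschitz in $x_v$. Put $\rho=M(0,x_0)$, so that $\mathcal I(0,x_0)=\Lambda(\rho)+\rho x_0/2$. Then, again by concavity,
$$\mathcal I(t,x)-\mathrm{err}=\Lambda(\rho)+\frac{x\rho}2+\int_0^t\Big\{\varphi_f(M)+\frac{\rho-M}2J_f(M)\Big\}dv\ge\Lambda(\rho)+\frac{x\rho}2+t\varphi_f(\rho).$$

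In both cases the map $x\mapsto x_v$ does not decrease distances. For the second path this holds because $J_f(M(v,\cdot))$ is nondecreasing. Hence the average of $|\mathrm{err}|$ over an interval of endpoints of length $h\le1$ is at most $\mathcal E/h$. Both $\mathcal I(t,\cdot)$ and the claimed minimum are $R^2/2$-Lipschitz in $x$. They therefore differ by at most $R^2h+\mathcal E/h$, which can be made smaller than $\eta$. ∎

### A.5 Proof of Theorem 1

By Lemma 1 it suffices to treat a set $\Theta$ of denoising dimension at most $k$.

Choose rationals $1<t<t_1<\delta$, with $t$ so close to $\delta$ that
$$\Psi_t(\rho_+)<\Psi_t(\rho)\quad\text{for all }\rho\ge\rho_++\eta.\tag{17}$$
We use $n_1=\lfloor t_1k\rfloor$ observations to build a list of candidates. By Lemma 2 there is $c>0$ such that the held-out observations can validate $e^{ck}$ candidates at level $\rho_++2\eta$, with loss $\eta$.

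**Step 1: a pilot estimate.** Choose $\zeta>0$ with $(1-\zeta)^2t>1$. Let $\mathcal N$ be a maximal $1$-separated subset of $\Theta$. Let $N_v$ count its points within distance $v\ge1$ of $\theta$.

Put the uniform prior on those points. At $s=4k/\zeta$ the denoiser identifies the point with probability at least $1-\zeta$. Fano's inequality and the identity of Guo, Shamai and Verdú give
$$(1-\zeta)\log N_v\le\log2+\frac12\int_0^s\min(v^2,k/s')\,ds' .$$
Hence $N_v\le(Cv)^{k/(1-\zeta)}$.

Choose $L_0$ with $P(|\epsilon|+|Z|>L_0)<\zeta/2$. Let $\theta^0$ be any point of $\mathcal N$ that has at least $(1-\zeta)n_1$ residuals in $[-L_0,L_0]$. The point nearest to $\theta$ qualifies with probability tending to one. A point at distance at least $v\ge L_0$ qualifies with probability at most $2^{n_1}(L_0/v)^{(1-\zeta)n_1}$. Summing over dyadic shells, we find a constant $R_0$ such that $|\theta^0-\theta|\le R_0$ with probability tending to one.

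**Step 2: a local rule with side information.** Make the following choices in order.

1. Take $x_*\le1$ with $x_*R_0^2\le c/10$.
2. Take $R\ge1+(\eta x_*)^{-1/2}$ with $R^2>\rho_++\eta$.
3. By (12), take $L$ so that (17) holds on $[\rho_++\eta,R^2]$ with $\varphi_{f^L}$ in place of $\varphi$.
4. Take a positive trigonometric polynomial density $f$ with rational coefficients and $|f/f^L-1|\le\nu$. Here $\nu$ is so small that the same strict inequalities hold for $\varphi_f$, and $t_1\nu\log(2L\max f^L)\le c/10$.

We claim that there is a constant $K$ such that, for large $k$, every ball of radius $R$ admits a rule of the following kind. The rule sees $n_1$ pairs modulo $L$ with error density $f$, together with $\theta+W/\sqrt{kx_*}$. It returns $K$ points. For every $\theta\in\Theta$ in the ball, one of these has squared error at most $\rho_++2\eta$ with probability at least $1-\eta$.

The law of these data is continuous in $\theta$ in total variation, so we may restrict to a fine finite net. By the minimax theorem for finite parameter sets, it suffices to find a rule for each prior, with slightly smaller tolerances.

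Split the prior by Lemma 3, with $T=t$, and consider a regular class. Let $\rho_0$ minimize $\Lambda+t\varphi_f$ on $[0,R^2]$. If $\rho_0\ge\rho_++\eta$, then (6) and the choice of $f$ would make $\rho_+$ a strictly better point. So $\rho_0<\rho_++\eta$. Apply Proposition 1 with tolerance $\eta'$. For $x\in[x_*/2,x_*]$, concavity of $\mathcal I(t,\cdot)$ gives
$$M(t,x)\le\frac{2\{\mathcal I(t,x)-\mathcal I(t,0)\}}x\le\rho_0+\frac{8\eta'}{x_*}.$$

Draw $x$ uniformly from that interval, and add noise to reduce the side observation to level $x$. Keep a Poisson$(kt)$ number of pairs; this number is at most $n_1$ with probability tending to one. Return the posterior mean under each of the $K$ conditional priors. By Lemma 4, the squared error for the true class is close to $M$ with high probability. Taking $\eta'$ and $\beta$ small proves the claim.

**Step 3: removing the side information.** Replace each response by $y_i+Z_i/L\bmod L$, so that the errors have density $f^L$. Write $f=(1-\nu)f^L+\nu g$, where $g$ is a density with $g\le2f^L$. Consider an ideal procedure that knows $\theta$.

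- It replaces each response, independently with probability $\nu$, by $\langle a_i,\theta\rangle$ plus an error drawn from $g$.
- It draws independent $U_1,U_2\sim N(\theta,I/(kx_*))$.
- It centres a ball of radius $R$ at a rational point within distance $1$ of $D_{kx_*}(U_1)$. It applies the rule of Step 2 for that ball to the modified pairs and $U_2$.

The modified errors have density $f$, and the ball contains $\theta$ with probability at least $1-\eta$. So the ideal procedure succeeds with probability at least $1-2\eta$. With probability at least $1-4\eta$, its conditional success probability given the data is at least $1/2$.

The feasible procedure replaces the selected responses by uniform points of the circle, and centres $U_1,U_2$ at $\theta^0$. Condition on data with $|\theta^0-\theta|\le R_0$. The Kullback–Leibler divergence of the ideal randomization from the feasible one is at most
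$$kx_*R_0^2+n_1\nu\log(2L\max f^L)\le ck/5 .$$
Since $\mathrm{KL}(P\|Q)\ge P(A)\log\{1/Q(A)\}-\log2$ for any event $A$, the feasible procedure succeeds with conditional probability at least $e^{-2ck/5}/4$.

Repeat it $\lceil e^{ck/2}\rceil$ times and validate the combined list. The result has squared error at most $\rho_++3\eta$ with probability at least $1-4\eta-o(1)$, uniformly in $\theta$. Section A.2 completes the proof. ∎

### A.6 Proof of Theorem 2

**Inputs.** Choose rationals $t<\delta$ and $\zeta\in(0,1)$ such that
$$(1+\zeta)^4\le(1-\zeta)t\rho J(\rho)\quad\text{for all }\rho\ge\rho_{\rm alg}+\eta .$$
Put $n_1=\lfloor tk\rfloor$, $\lambda=\zeta/5$ and $\rho_j=(1-\zeta)^jR^2$. Let $T$ be the first index with $\rho_T<\rho_{\rm alg}+\eta$. Take $s_j$ to be a rational multiple of $k$ with
$$(1+\zeta)^{-2}<\frac{s_j}{tkJ(\rho_j)}<(1+\zeta)^{-1}.$$
By (1) there is a compactly supported $C^1$ piecewise polynomial $\psi_j$, with rational data, such that at $\epsilon+\sqrt{\rho_j}Z$ we have $E\psi_j^2<(1+\zeta)/J(\rho_j)$ and $E\psi_j'$ as close to $1$ as we wish.

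**Gaussian conditioning.** We follow the method of Bayati and Montanari (2011). Fix a branch and put $e_j=\theta-\theta_j$. Choose orthonormal $f_0,f_1,\dots$ successively, with $e_j\in\operatorname{span}(f_0,\dots,f_j)$. Given $\theta$, the errors and the auxiliary noise, the branch is determined by the successive products $Af_0,A^Tu_0,Af_1,A^Tu_1,\dots$.

At each stage, the part of $A$ orthogonal to all earlier left and right vectors is still standard Gaussian. Complete each newly revealed part with independent noise. This produces standard Gaussian vectors $g_l,\xi_l$, independent of each other, of the errors and of the auxiliary noise, such that
$$\Pi_lAf_l=\Pi_lg_l,\qquad A^Tu_i=\xi_i+\sum_{l\le i}f_l\{\langle g_l,u_i\rangle-\langle\xi_i,f_l\rangle\}.$$
Branches with a common beginning share the corresponding vectors. The variables $\langle\xi_i,f_l\rangle$ for $l\le i$ and $\langle g_l,u_i\rangle$ for $l>i$ are standard normal.

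Write $e_j=\sum_l\alpha_lf_l$ and $w_j/n_1=\sum_i\beta_iu_i$, and put $g=\sum_l\alpha_lg_l$. Since $\psi_j$ is bounded,
$$y-\Pi_jA\theta_j=\epsilon+g+(I-\Pi_j)(A\theta-g),\tag{18}$$
$$\frac{A^Tw_j}{n_1}=\sum_{l\le j}f_l\frac{\langle g_l,w_j\rangle}{n_1}+\sum_{i\le j}\beta_i\xi_i+o_P(1),\tag{19}$$
where the remainder is measured in norm.

**Two uniform estimates.** The following hold on each of the finitely many branches.

(a) Put $w^*=\psi_j(\epsilon+\sum_l\alpha_lg_l+bZ_j)$. Uniformly over $|\alpha|^2+b^2=\rho_j$,
$$\langle g_l,w^*\rangle/n_1=\alpha_lE\psi_j'+o_P(1),\qquad|w^*|^2/n_1=E\psi_j^2+o_P(1).$$
This is the uniform law of large numbers, combined with Gaussian integration by parts.

(b) Uniformly over linear combinations $W$ of $\xi_0,\dots,\xi_j,W_j$ with a unit coefficient vector,
$$|D_{s_j}(\theta+W/\sqrt{s_j})-\theta|\le\{(1+\zeta)k/s_j\}^{1/2}+o_P(1).$$
For fixed coefficients, Lemma 1 and Gaussian concentration give exponentially small tails in $k$. A net of polynomial size handles all coefficients, because the ambient dimension is at most $k^2$.

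**Induction.** Suppose $|e_j|^2\le\rho_j$, which holds for $j=0$. With probability tending to one, the last term of (18) has norm at most $4R\sqrt{n_1}$. It lies in the span of $u_0,\dots,u_{j-1}$.

If the grid is wide and fine enough, some choice of $b_0,\dots,b_{j-1}$ nearly cancels that term, and some $b_j$ is close to $(\rho_j-|e_j|^2)^{1/2}$. On that branch $|w_j-w^*|/\sqrt{n_1}$ is as small as we wish.

By (a) we then have $|w_j|^2/n_1^2<1/s_j$, so $|\beta|^2+c_j^2=1/s_j$. By (a) and (19), the argument of the denoiser is $\theta+\sum_i\beta_i\xi_i+c_jW_j$, up to an arbitrarily small error in norm. Now apply (b) and the Lipschitz bound. Since
$$\frac{(1+\zeta)k}{s_j}\le\frac{(1+\zeta)^3}{tJ(\rho_j)}\le\frac{\rho_{j+1}}{1+\zeta},$$
we obtain $|e_{j+1}|^2\le\rho_{j+1}$. The slack also absorbs the numerical error in solving (4).

With probability tending to one, some branch therefore has $|e_T|^2<\rho_{\rm alg}+\eta$. Lemma 2 and Section A.2 complete the proof. ∎

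### A.7 Proof of Theorem 3

Choose $t>\delta$ close to $\delta$, a small $x_*\le1/2$ and a large $P$ with the following property. For every $x\le2x_*$, all minimizers in
$$\mathcal U(x)=\min_{0<\rho\le P}\Big\{\frac12\Big(\log\frac P\rho-1+\frac\rho P\Big)+\frac{x\rho}2+t\varphi(\rho)\Big\}$$
exceed $\rho_--\eta$. This is possible because the objective is $\Psi_t(\rho)+\rho(x+1/P)/2$ plus a constant. Consequently
$$\mathcal U(2x_*)-\mathcal U(x)\ge(2x_*-x)(\rho_--\eta)/2,\qquad x\le2x_*.\tag{20}$$

**The prior.** Partition matrices into blocks after row $r$ and column $r$. Let $h=(H,\gamma)$ be uniform on the sphere of radius $\sqrt P$ in the $k$-dimensional space $\{H_{22}=0\}$. With $\mu=R_0/\sqrt r$, let $\theta(h)$ have vector part $\gamma$ and matrix part
$$\begin{pmatrix}\mu I+H_{11}\\H_{21}\end{pmatrix}\begin{pmatrix}I&H_{12}/\mu\end{pmatrix}.$$
Then $\theta(h)\in\Theta_r$, and $\theta(h)=\theta(0)+h+Q(h)$, where $Q(h)$ is a matrix of rank at most $r$.

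Since $k\ge rm$, concentration on the sphere gives $\|H_{12}\|_{\rm op}\le3\sqrt{P/r}$ with probability tending to one. On that event $|Q(h)|\le3P/R_0$, and $|\theta(h)|\le R_0+2\sqrt P$ for large $R_0$. Off that event, redefine $Q(h)=0$. This changes probabilities by $o(1)$.

Give the statistician a Poisson$(kt)$ number of observations, which exceeds $n$ with probability tending to one. Also provide the side observation $kx\,h+B_{kx}$. Subtract the known $\langle a_i,\theta(0)\rangle$ from each response. We compare three experiments for $h$, uniformly in $x\le2$:

| Experiment | Signal | Responses |
|---|---|---|
| 1 | $h$ | smoothed and reduced modulo $L$ |
| 2 | $h+Q(h)$ | smoothed and reduced modulo $L$ |
| 3 | $h+Q(h)$ | original |

Let $\iota_1,\iota_2,\iota_3$ be the corresponding log density ratios.

**Experiment 1.** By symmetry, $E(\iota_1\mid h)$ is constant. So (16) shows that the prior is $o(1)$-regular.

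Couple $h$ with a $N(0,PI/k)$ vector having the same direction. Their mean squared distance is $O(1/k)$. The side observation is therefore within divergence $O(1)$ of the Gaussian law with the same covariance. It follows that $\mathcal I(0,x)\to\frac12\log(1+Px)$, and by concavity $M(0,x)\to P/(1+Px)$. The best linear estimator shows that $M(0,x)\le P/(1+Px)$.

By (5), $\Lambda(\rho)\to\frac12\{\log(P/\rho)-1+\rho/P\}$ on $(0,P]$. These functions are monotone and their limit diverges at $0$, so the minima in Proposition 1 converge. By (12), $E\iota_1/k$ is as close to $\mathcal U(x)$ as we wish for $x\le1$, once $L$ and then $k$ are large.

**Experiments 2 and 3.** The difference $\iota_3-\iota_2$ is the log ratio of the two posteriors at $h$. Its negative part has mean at most $1$. Its mean is the conditional information about $h$ in the original responses, given the data of Experiment 2.

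This information is bounded by the expected divergence from any reference law for the original responses given the reduced ones. Use the product of the conditional laws of $Y$ given $\tilde Y$ from A.3, with $S\sim N(0,4P)$. For large $R_0$, the variable $\langle a_i,h+Q(h)\rangle$ is a mixture of centred normals with variances in $[P/4,4P]$. Its density is at most $4$ times that of $S$. By (13),
$$E|\iota_3-\iota_2|\le4tk\{\varphi(4P)-\varphi_{f^L}(4P)\}+2 .$$

**Experiments 1 and 2.** Use the same design and noise in both. Since $\log f^L$ is Lipschitz, (14) gives
$$E|\iota_2-\iota_1|\le C_L\,E\sup_h\sum_i|\langle a_i,Q(h)\rangle|\le C_L'\,kP/R_0 .$$
The last step is Chevet's inequality, using that the unit-norm matrices of rank at most $r$ have Gaussian width at most $2\sqrt{rm}\le2\sqrt k$.

**Conclusion.** Given $\beta>0$, choose $L$ and then $R_0$ large. For large $k$, Experiment 3 then satisfies $E|\iota_3-E\iota_3|\le\beta k$ for $x\le2$, and $|E\iota_3/k-\mathcal U(x)|\le\beta$ for $x\le1$.

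Let $M$, $\bar h$ and $\Sigma$ refer to Experiment 3, and take $\beta$ small. By concavity and (20), for all $x\le x_*$,
$$M(x)\ge\rho_--\eta-4\beta/x_*\ge\rho_--2\eta .$$
By Lemma 4, some $x\le x_*$ also satisfies $E\{||h-\bar h|^2-M|+\|\Sigma\|_F\}\le\eta^2$.

For any estimator $\hat h$, let $o$ be a unit vector along $\hat h-\bar h$. Then
$$|\hat h-h|^2\ge|h-\bar h|^2-\langle h-\bar h,o\rangle^2,\qquad E\langle h-\bar h,o\rangle^2\le E\|\Sigma\|_F .$$
By Markov's inequality, $|\hat h-h|^2\ge\rho_--3\eta$ with probability at least $1-\eta$.

Apply this to $\hat h=\hat\theta-\theta(0)$, and note that $|\hat\theta-\theta(h)|\ge|\hat h-h|-3P/R_0$. Enlarging $R_0$ and rescaling $\eta$ proves the theorem with $R=R_0+2\sqrt P$. ∎
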